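# Optimal and Pessimal Regret Guarantees Are Exponentially Hard to Combine in Many-to-One Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for matching markets are judged against either the player-optimal or the player-pessimal stable matching. For substitutable arms, Kong and Li (2024) state a pessimal regret bound that depends only on the gap just below each player's stable arm, and they ask for player-optimal guarantees. We determine how far their result can be improved. With $N$ players and $K$ arms, each kind of guarantee is attainable alone with leading factor $\max\{N,K\}$. However, any algorithm with both must pay a factor $2^{\Omega(N)}$, already with three arms. So must any algorithm whose optimal regret adapts to the gap below the optimal stable arm. The bound is tight up to the constant in the exponent. If the arms' preferences are given in advance, the statistical obstacle disappears but the task is NP-hard. Under size monotonicity, which covers responsiveness, a polynomial-time algorithm has both guarantees.

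## 1 Introduction

In a many-to-one matching market, such as a labor market, each participant on one side may take several partners from the other. Stable matchings exist under substitutability, and deferred acceptance (DA) finds both the best and the worst of them for either side (Roth 1984). When one side, the players, must learn its preferences from noisy rewards, these two matchings give two benchmarks: the player-optimal and the player-pessimal stable regret (Liu, Mania, and Jordan 2020).

Regret bounds also differ in the preference gap they depend on. Kong and Li (2024) distinguish five gaps. Their $\Delta_1$ and $\Delta_2$ measure only the drop just below each player's optimal and pessimal stable arm. Their $\Delta_3$ also counts near-ties above the optimal stable arm, and $\Delta_5$ counts all near-ties. They bound the optimal regret in terms of $\Delta_3$ under responsiveness, and state a pessimal bound in terms of $\Delta_2$ under substitutability. Neither algorithm is told the gap, and the second learns the arms' choices through play. Optimal regret under substitutability is their closing question.

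There are two natural ways to strengthen their second result. One could keep the pessimal bound and add an optimal bound, even in terms of the smallest gap $\Delta_5$. Or one could prove its exact analogue, an optimal bound in terms of $\Delta_1$.

In this paper, we show that both require an exponential factor (Theorem 2 and Corollary 1). In particular, any algorithm with optimal regret $\mathrm{poly}(N,K)\log T/\Delta_5^2$ has pessimal regret $T/\mathrm{polylog}\,T$ on a market with three arms, $O(\log T)$ players, a unique stable matching and $\Delta_2=1/4$. With known arm preferences, both strengthenings are NP-hard (Theorem 3). Three upper bounds locate the source of the difficulty, as Table 1 shows.

| | Optimal regret | Pessimal regret | Setting |
|---|---|---|---|
| Wang et al. (2022) | $K\log T/\Delta_1^2$ | | responsive, known $\Delta_1$ |
| Kong and Li (2024) | $N\min\{N,K\}C\log T/\Delta_3^2$ | | responsive, total capacity $C$ |
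| Kong and Li (2024) | | $NK\log T/\Delta_2^2$ | substitutable; see Example 1 |
| Theorem 1 | $\max\{N,K\}\log T/\Delta_3^2$ | | substitutable |
| Theorem 1 | | $\max\{N,K\}\log T/\Delta_2^2$ | substitutable |
| **Corollary 1** | $A\log T/\Delta_5^2$ | $A\log T/\Delta_2^2$ | substitutable; **forces $A=2^{\Omega(N)}$** |
| Theorem 4 | $NK\log T/\Delta_5^2$ | $NK\log T/\Delta_2^2$ | substitutable, size monotone |
| Theorem 5 | $NK\log T/\Delta_1^2+K2^N$ | $NK\log T/\Delta_2^2+K2^N$ | substitutable |

*Table 1: Bounds in one row refer to a single algorithm. Constants and additive polynomial terms are omitted.*

## 2 Related Work

In one-to-one markets, Liu, Mania, and Jordan (2020) obtain logarithmic optimal regret when $\Delta_1$ is known. Zhang, Wang, and Fang (2022) and Kong and Li (2023) remove this knowledge at the price of a smaller gap. Basu (2025) bounds pessimal regret by stopping at a super-stable matching (Irving 1994), found with a proposal rule of Cseh and Juhos (2021). Our pessimal test carries this idea over to substitutable arms.

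On the negative side, Sankararaman, Basu, and Sankararaman (2021) prove an $\Omega(N\log T/\Delta^2)$ bound. Basu (2025) and Xu et al. (2026) give instance-dependent results on the coefficient of $\log T$. Closest in spirit is the trade-off of Lin et al. (2024) between large-gap regret and approximate regret under ties. These results concern reward estimation in one-to-one markets. To our knowledge, no earlier work gives an exponential or computational barrier to adapting to the gap. Our construction borrows the hidden-set device of matroid oracle lower bounds (Jensen and Korte 1982) and encodes the hidden set in the players' near-ties.

The algorithm of Theorem 4 is a bandit version of the improvement procedures of Erdil and Ergin (2008), Kesten (2010), and Faenza and Zhang (2022). Bando, Imamura, and Kawase (2025) study improvement cycles for general choice rules.

## 3 Setting

There are players $i\in[N]$ and arms $j\in[K]$. Player $i$ has distinct means $\mu_{i,j}\in(0,1]$, and $\mu_{i,\emptyset}=0$. Arm $j$ strictly ranks the sets of players, and $\mathrm{Ch}_j(P)$ is its favorite subset of $P$. This gives consistency (C), and we always assume substitutability (S):

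- **(C)** If $\mathrm{Ch}_j(P)\subseteq P'\subseteq P$, then $\mathrm{Ch}_j(P')=\mathrm{Ch}_j(P)$.
- **(S)** If $i\in P'\subseteq P$ and $i\in\mathrm{Ch}_j(P)$, then $i\in\mathrm{Ch}_j(P')$.

An arm is *size monotone* if $|\mathrm{Ch}_j(P')|\le|\mathrm{Ch}_j(P)|$ whenever $P'\subseteq P$. Responsive arms, which take their best applicants up to a capacity, are size monotone.

In each of $T\ge3$ rounds, every player proposes to at most one arm, and each arm accepts its choice among its applicants. An accepted player receives an independent 1-subgaussian reward with the corresponding mean. The others receive zero. The matching is public.

A matching $m$ is *feasible* if $\mathrm{Ch}_j(m^{-1}(j))=m^{-1}(j)$ for all $j$. These are exactly the matchings that can occur in a round. A feasible $m$ is *stable* if no pair has $\mu_{i,j}>\mu_{i,m(i)}$ and $i\in\mathrm{Ch}_j(m^{-1}(j)\cup\{i\})$. Write $m\ge m'$ if every player weakly prefers $m$.

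Player-proposing and arm-proposing DA return stable matchings $\overline m$ and $\underline m$ with $\overline m\ge m\ge\underline m$ for every stable $m$ (Roth 1984; Roth and Sotomayor 1990, Chapter 6). This remains true when only the pairs in a set $E$ may match or block. We write $\mathrm{DA}(\mu,E)$ for the player-optimal stable matching of that restricted market.

If $m_t$ is the matching in round $t$, the two regrets are
$$\overline R_i=\mathbb E\sum_{t=1}^T\big(\mu_{i,\overline m(i)}-\mu_{i,m_t(i)}\big),\qquad \underline R_i=\mathbb E\sum_{t=1}^T\big(\mu_{i,\underline m(i)}-\mu_{i,m_t(i)}\big).$$

**Definition 1.** Consider the positive differences $\mu_{i,j}-\mu_{i,j'}$ with $j,j'\in[K]$. Let $\Delta_5$ be their minimum. Let $\Delta_3$ be the minimum over those with $\mu_{i,j}\ge\mu_{i,\overline m(i)}$, and $\Delta(m)$ the minimum over those with $j=m(i)$. Set $\Delta_1=\Delta(\overline m)$ and $\Delta_2=\Delta(\underline m)$. An empty minimum equals 1.

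The numbering is that of Kong and Li (2024). We have $\Delta_1\ge\Delta_3\ge\Delta_5$ and $\Delta_2\ge\Delta_5$.

Algorithms know $N$, $K$ and $T$. They do not know the gaps or, unless stated, the choice functions. One round reveals any one value $\mathrm{Ch}_j(P)$. We allow a central platform that sees all rewards and chooses all proposals, so the lower bounds also cover decentralized algorithms.

Our algorithms use confidence intervals of radius $\sqrt{6\log T/r}$ around the empirical mean of $r$ samples. We write $j\rhd_i j'$ if player $i$'s interval for $j$ lies strictly above its interval for $j'$.

## 4 Each Guarantee on Its Own

We first show that each guarantee is attainable alone. The pessimal one needs a new proof, because Theorem 4 of Kong and Li (2024) does not hold for their online DA (ODA) algorithm with the gap $\Delta_2$. ODA follows arm-proposing DA and advances only when every player has identified its best current offer.

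**Example 1.** Take three arms of capacity one. Arms 1 and 2 prefer player 1, and arm 3 prefers player 2. Rewards are noiseless, with $\mu_1=(\frac12+\frac1T,\frac12,1)$ and $\mu_2=(1,\frac12,\frac14)$. Arm-proposing DA gives both players their favorite arms, so $\Delta_2=\frac12-\frac1T$. Player 1's first offers come from arms 1 and 2, whose intervals never separate. ODA therefore stays in its first stage, and $\underline R_1\ge T/2-1$.

The remedy is to let a player decline two offers that it cannot tell apart.

**Algorithm 1 (explore, then certify).** A *sweep* is a round-robin schedule of $\max\{N,K\}$ rounds in which each player visits each arm alone. A pair rejected in a sweep is never accepted, by (S), and is ignored. In epoch $\ell=0,1,\dots$, bring the total number of sweeps to $2^\ell\lceil\log T\rceil$, freeze the relations $\rhd_i$, and run a test. If it succeeds, commit to its matching. The algorithm has two versions, one for each test.

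- *Optimal test.* Run player-proposing DA. Player $i$ proposes to the arm $j$ such that $j\rhd_i j'$ for all its other remaining arms $j'$. The test fails if some player has remaining arms but no such $j$.
- *Pessimal test.* Start with $P_j=[N]$. In each step, arm $j$ makes offers to $\mathrm{Ch}_j(P_j)$. Player $i$ keeps an offer from $j$ if $j\rhd_i j'$ for every other arm $j'$ that has made it an offer in this or an earlier step. Otherwise it leaves $P_j$. Stop after a step in which nobody leaves. The test succeeds if every player who ever received an offer now keeps one.

**Theorem 1.** *Algorithm 1 runs in polynomial time. With the optimal test,*
$$\overline R_i=O\big(\max\{N,K\}\log T/\Delta_3^2+NK\log(2/\Delta_3)\big).$$
*With the pessimal test, the same bound holds for $\underline R_i$ with $\Delta_2$ in place of $\Delta_3$.*

The proof is in Appendix A. The first bound is a direct adaptation of Kong and Li (2023), and we claim no novelty for it. The second establishes the dependence on $\Delta_2$ stated for ODA and lowers the leading factor from $NK$ to $\max\{N,K\}$.

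## 5 An Exponential Lower Bound for Substitutability

We use two kinds of arms.

- A *tiered* arm has an ordered list of disjoint tiers. It accepts all applicants from the first tier that contains an applicant.
- A *prefix* arm has an ordered list of players and an upward-closed family of *complete* teams. It accepts a listed applicant unless the applicants listed earlier form a complete team.

Both kinds reject unlisted players. Both satisfy (S), since removing applicants cannot cause a rejection. Both also come from strict rankings: order the sets $P$ with $\mathrm{Ch}(P)=P$ lexicographically along the list, and put all other sets last.

Fix $n\ge64$ divisible by 8 and $\varepsilon\in(0,1/20]$, and let $q=n/4$. There are three arms, $n$ *workers* $1,\dots,n$, and two *specialists* $b_1,b_2$. For each $s\in\{1,2\}^n$ we define a *plain* market $I_s^0$ and a *planted* market $I_s^1$. They have the same Bernoulli rewards, with means
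$$\mu_{i,s_i}=\tfrac35,\quad \mu_{i,3-s_i}=\tfrac35-\varepsilon,\quad \mu_{i,3}=\tfrac12\qquad\text{for worker } i,$$
$$\mu_{b_j,3}=\tfrac35,\quad \mu_{b_j,j}=\tfrac12,\quad \mu_{b_j,3-j}=\tfrac14\qquad\text{for } j=1,2.$$

Arm 3 is tiered, with the workers first and the specialists second. Arm $j\in\{1,2\}$ is a prefix arm with list $b_j,1,\dots,n$, and any team containing $b_j$ is complete. The markets differ only in which teams of workers are complete for arm $j$:

- In $I_s^0$, those with at least $q$ members.
- In $I_s^1$, those with at least $q$ members, including some $i$ with $s_i\ne j$.

In the planted market everybody can have a favorite arm at once. In the plain market half of the workers do not fit into arms 1 and 2. They push the specialists out of arm 3, and the specialists then push all workers out of arms 1 and 2.

To tell the markets apart, an algorithm must guess $q$ coordinates of $s$. In the plain market, guessing and estimating $s$ both cost regret.

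### 5.1 Theoretical Analysis

**Theorem 2.** *Each $I_s^1$ has $\Delta_5=\varepsilon$. Each $I_s^0$ has a unique stable matching and $\Delta_1=\Delta_2=1/4$. If an algorithm satisfies $\max_i\overline R_i\le T/40$ on every $I_s^1$, then on some $I_s^0$,*
$$\max_i\underline R_i=\max_i\overline R_i\ \ge\ \frac1{80}\left\lfloor\min\Big\{\frac1{100\varepsilon^2},\ 2^{n/8-1},\ \frac T2\Big\}\right\rfloor .$$

In $I_s^0$, each player's stable reward is at least $1/20$ away from all its other means. Thus the result also holds if the gap is measured on both sides of the stable arm.

**Corollary 1.** *Let $N=n+2$. Suppose that, for all $T$ and all substitutable markets with $N$ players and three arms, an algorithm has one of the following guarantees:*

*(a) $\overline R_i\le A\log T/\Delta_5^2$ and $\underline R_i\le A\log T/\Delta_2^2$ for all $i$;*

*(b) $\overline R_i\le A\log T/\Delta_1^2$ for all $i$.*

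*Then $A=\Omega(2^{N/8}/N)$.*

For the nearly linear regret claimed in the introduction, suppose only that $\overline R_i\le A\log T/\Delta_5^2$ with $A$ polynomial in $N$. For large $T$, take $n=8\lceil\log_2T\rceil$ and $\varepsilon^2=40A\log T/T$. Theorem 2 then gives pessimal regret $\Omega(T/(A\log T))$.

### 5.2 Known Arm Preferences

Revealing the choice functions would expose $s$. It does not, however, make the general problem tractable.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm that is given all tiers and runs in time $\mathrm{poly}(N,K,T)$ has either of the following guarantees on all markets with tiered arms, for any constant $d$:*

*(a) $\overline R_i\le(NK\log T/\Delta_5)^d$ and $\underline R_i\le(NK\log T/\Delta_2)^d$ for all $i$;*

*(b) $\overline R_i\le(NK\log T/\Delta_1)^d$ for all $i$.*

The proofs for this section are in Appendices B and C.

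## 6 Algorithms with Both Guarantees

In the hard markets, one applicant can displace many. Size monotonicity excludes this, and improvements can then be found one cycle at a time.

Suppose $\mathrm{Ch}_j(P_j)=m^{-1}(j)$ for all $j$. Call player $i$ *open* if $i\in P_j$ for some $j\ne m(i)$. If $m(i)=j$, then by (S) and size monotonicity, $\mathrm{Ch}_j(P_j\setminus\{i\})$ consists of $m^{-1}(j)\setminus\{i\}$ and at most one new player. That player is open, and we call it the *successor* of $i$. Unmatched players have no successor.

**Algorithm 2 (certify, then improve).** Run Algorithm 1 until the pessimal test succeeds, and keep its matching $m$ and sets $P_j$. While some player is open, repeat the following iteration. Then commit to $m$.

1. Find the successors of the open players, using one round each.
2. If an open player $i$ has no successor, remove it from every $P_j$ with $j\ne m(i)$ and end the iteration.
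3. Otherwise take a cycle of the successor map. Form $m^+$ by moving the successor of $i$ to $m(i)$ for each $i$ on the cycle. Alternate between $m$ and $m^+$ until one of two cases occurs.
   - (i) $m^+(i)\rhd_i m(i)$ for all $i$ on the cycle. Remove each such $i$ from $P_{m(i)}$ and set $m=m^+$.
   - (ii) $m(i)\rhd_i m^+(i)$ for some $i$ on the cycle. Remove that $i$ from $P_{m^+(i)}$.

For general substitutable arms we use exhaustive search.

**Algorithm 3 (pair elimination).** Learn all choice functions in $K2^N$ rounds, and let $E$ contain all pairs. Call $\nu\in(0,1]^{N\times K}$ *plausible* if it lies in every confidence interval computed so far. Ties in $\nu$ are broken by arm index. In each round:

1. While some pair of $E$ is used by $\mathrm{DA}(\nu,E)$ for no plausible $\nu$, delete it.
2. Choose a least-sampled pair of $E$, and play $\mathrm{DA}(\nu,E)$ for a plausible $\nu$ that uses it. If $E$ is empty, nobody proposes.

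### 6.1 Theoretical Analysis

**Theorem 4.** *If all arms are size monotone, Algorithm 2 runs in polynomial time and satisfies*
$$\overline R_i=O(NK\log T/\Delta_5^2+N^2K),\qquad \underline R_i=O(NK\log T/\Delta_2^2+N^2K).$$

**Theorem 5.** *On every substitutable market, Algorithm 3 satisfies*
$$\overline R_i\le O(NK\log T/\Delta_1^2)+K2^N,\qquad \underline R_i\le O(NK\log T/\Delta_2^2)+K2^N.$$
*The term $K2^N$ is absent if the choice functions are known.*

The proofs are in Appendices D and E. By Theorem 5, the best factor in Corollary 1 is $2^{\Theta(N)}$, and the barrier in Theorem 3 is purely computational. The theorem also shows that the exponential cost can be made additive, so it does not appear in the coefficient of $\log T$ as $T\to\infty$.

Both algorithms are centralized. They may settle on an unstable matching that all players weakly prefer to $\overline m$, which the definition of regret permits.

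## 7 Conclusion

Under substitutability, optimal and pessimal regret guarantees are each cheap. Combining them costs a factor $2^{\Theta(N)}$ when choice functions are learned through play, and is NP-hard when they are given. The same holds for adapting optimal regret to $\Delta_1$. Size monotonicity suffices to combine the two guarantees efficiently. We have not identified the largest class of preferences for which this is possible, and we make no claim of incentive compatibility for our algorithms.

## Appendix A: Proof of Theorem 1

In Appendices A, D and E we work on the event of Lemma 6. Its complement adds at most $2NK/T$ to any regret.

A successful optimal test reproduces the true player-proposing DA and returns $\overline m$. In that run, each proposal goes to an arm at least as good as $\overline m(i)$, which beats the player's other remaining arms by at least $\Delta_3$. So the test succeeds after more than $96\log T/\Delta_3^2$ sweeps. Lemma 1 gives the corresponding facts for the pessimal test.

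Each test takes $O(NK)$ rounds, since there are at most $NK$ rejections and $\mathrm{Ch}_j(P_j)$ is queried again only when $P_j$ changes. With $\Delta$ the relevant gap, the algorithm commits after $O(\log T/\Delta^2)$ sweeps and $O(\log(2/\Delta))$ tests. Each earlier round costs at most 1, and each later round costs at most 0. ∎

**Lemma 1.** *A successful pessimal test returns a stable $m$ with $\mathrm{Ch}_j(P_j)=m^{-1}(j)$ and $P_j\supseteq D_j(m):=\{i:\mu_{i,j}\ge\mu_{i,m(i)}\}$. The test succeeds after more than $96\log T/\Delta_2^2$ sweeps.*

*Proof.* In the last step all offers are kept, and each player keeps at most one. Thus $m^{-1}(j)=\mathrm{Ch}_j(P_j)$ defines a matching. If the test succeeds and $i\notin P_j$, then $j$ once made an offer to $i$, so $m(i)\rhd_i j$. Hence $P_j\supseteq D_j(m)$, and $m$ is stable by Lemma 7.

Now assume the stated number of sweeps, and write $D_j=D_j(\underline m)$. We first show by induction that $P_j\supseteq D_j$ throughout. While this holds, an offer from $j$ to $i\in D_j$ implies $i\in\mathrm{Ch}_j(D_j)=\underline m^{-1}(j)$, by (S) and Lemma 7. So every offer to $i$ comes from $\underline m(i)$ or from an arm worse by at least $\Delta_2$, and a player unmatched in $\underline m$ gets none. By Lemma 6 an offer from $\underline m(i)$ is always kept, so no member of $D_j$ leaves $P_j$.

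Next let $P_j^*$ be the final sets. In the true arm-proposing DA, let $Q_j$ be the set of players who have not yet rejected $j$. We show by induction on its steps that $P_j^*\subseteq Q_j$. Suppose $i$ rejects $j$ there in favor of $j'$, and yet $i\in P_j^*$.

By (S), $i\in\mathrm{Ch}_j(P_j^*)$, so $i$ keeps $j$ at the end of the test. Arm $j'$ also made an offer to $i$ in the test: either $i$ left $P_{j'}$, or $i\in P_{j'}^*\subseteq Q_{j'}$ and (S) applies. Hence $j\rhd_i j'$, contradicting $\mu_{i,j'}>\mu_{i,j}$.

At the end of DA we therefore have
$$\mathrm{Ch}_j(Q_j)=\underline m^{-1}(j)\subseteq P_j^*\subseteq Q_j.$$
By (C), $\mathrm{Ch}_j(P_j^*)=\underline m^{-1}(j)$. Every player matched in $\underline m$ keeps an offer and no other player received one, so the test succeeds. ∎

## Appendix B: Analysis of the Lower Bound

### B.1 Proof of Theorem 2

Let $L$ be the integer part in the statement. We may assume $L\ge1$. The value of $\Delta_5$ is immediate from the means, and Lemma 2 gives the claims about $I_s^0$.

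Call a round a *trial* if, for some $j\in\{1,2\}$, a worker proposes to $j$ and $b_j$ does not. In either market, this happens exactly when a worker is accepted by arm 1 or 2. Let $Z$ be the number of trials. Let $\tau$ be the round of the $L$-th trial, or $T$ if $Z<L$.

Call a round *revealing for $s$* if, for some $j\in\{1,2\}$, the specialist $b_j$ does not propose to $j$, at least $q$ workers do, and the first $q$ of them all have $s_i=j$. Every revealing round is a trial. In a round that is not revealing, the proposals produce the same matching in $I_s^0$ and $I_s^1$. Let $B_s$ be the event that some round up to $\tau$ is revealing for $s$.

Write $\mathbb P_s^0$ and $\mathbb P_s^1$ for probabilities in the two markets. Run the algorithm on both with the same random seed and the same table of rewards. Unless $B_s$ occurs in the plain run, the runs agree through its time $\tau$. Therefore
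$$\mathbb P_s^0(Z\ge L)\ge\mathbb P_s^1(Z\ge L)-\mathbb P_s^0(B_s).$$
By Lemmas 3 and 4, the right side averages at least $1/2-1/4$ over $s$. So some plain market has $\mathbb E Z\ge L/4$, and Lemma 2 gives regret at least $L/80$. ∎

**Lemma 2.** *The unique stable matching of $I_s^0$ puts $b_j$ at arm $j$ and all workers at arm 3. Moreover $\Delta_1=\Delta_2=1/4$ and $\max_i\underline R_i\ge\mathbb E Z/20$.*

*Proof.* Arm 3 accepts every worker who applies, so a stable matching matches all workers. Arms 1 and 2 hold at most $2q=n/2$ of them. Hence arm 3 holds a worker and no specialist. Arm $j$ always accepts $b_j$, and arm $3-j$ never does, so $b_j$ is at $j$. This leaves only arm 3 for the workers. Only the specialists have an arm below their stable arm, and the drop is $1/4$.

For a feasible matching, let $\Phi$ be the workers' average mean reward plus the specialists' average mean reward. The stable matching has $\Phi=1$. There are three cases.

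- A specialist is at arm 3. Then at most half of the workers are matched, so $\Phi\le\frac3{10}+\frac35=\frac9{10}$.
- No specialist is at arm 3, and a worker is at some $j\in\{1,2\}$. Then $b_j$ is unmatched, so $\Phi\le\frac35+\frac14<\frac9{10}$.
- Otherwise nobody gets more than $1/2$, so $\Phi\le1$.

Every trial falls under one of the first two cases. Thus the two groups' average regrets sum to at least $\mathbb E Z/10$, and some player has at least half of that. ∎

**Lemma 3.** *Under the hypothesis of Theorem 2, $\mathbb P_s^1(Z\ge L)\ge1/2$ for every $s$.*

*Proof.* In $I_s^1$, no team of workers who all have $s_i=j$ is complete for arm $j$. It is therefore feasible to put each worker $i$ at $s_i$ and both specialists at arm 3. Everyone then has a favorite arm, so this matching is $\overline m$.

A worker has nonnegative regret in every round, and regret at least $1/10$ outside trials. Hence $\mathbb E[T-Z]\le T/4$. Markov's inequality gives $\mathbb P_s^1(Z\ge T/2)\ge1/2$, and $L\le T/2$. ∎

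**Lemma 4.** *The average $p$ of $\mathbb P_s^0(B_s)$ over $s\in\{1,2\}^n$ is at most $1/4$.*

*Proof.* Consider an auxiliary environment with the plain choice functions, in which every worker has mean $y=\frac35-\frac\varepsilon2$ at both arms 1 and 2. The other means are unchanged. This environment does not depend on $s$.

Draw $s$ uniformly. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $s$ and the history through $\tau$, in $I_s^0$ and in the auxiliary environment respectively.

Under $\mathbb Q$, the history is independent of $s$ and contains at most $L$ trials. Each is revealing with probability at most $2\cdot2^{-q}$. Thus
$$p':=\mathbb Q(B_s)\le2L\,2^{-n/4}\le2^{-n/8}.$$

The two laws differ only in the workers' rewards at arms 1 and 2. At most $Ln/2$ such rewards are observed through $\tau$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and here $y(1-y)\ge0.24$. The chain rule gives
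$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{Ln}2\cdot\frac{\varepsilon^2/4}{0.24}\le Ln\varepsilon^2\le\frac n{100}.$$
By data processing, this divergence is at least $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Since $n\ge64$,
$$p\le\frac{n/100+\log2}{(n/8)\log2}=\frac8{100\log2}+\frac8n<\frac14.\qquad∎$$

### B.2 Proof of Corollary 1

Let $G=2^{n/8-1}$. We may assume $A\le G$. Take $\varepsilon=(100G)^{-1/2}$ and $T=(4000G^2)^2$. Since $\Delta_1\ge\Delta_5$, either guarantee bounds the optimal regret on the planted markets by
$$100AG\log T\le100G^2\sqrt T=T/40.$$
On the plain markets, either guarantee bounds the regret by $16A\log T$. Theorem 2 gives $16A\log T\ge G/80$, and $\log T=O(N)$. ∎

## Appendix C: Proof of Theorem 3

Suppose such an algorithm exists, with $d$ a positive integer. We use it to decide 3SAT, where each clause has three distinct variables.

**The market.** Number the variables $1,\dots,v$. Create one player for each clause and one player $b_x$ for each variable $x$. The arms are $0,\dots,v$, so $K\le N$.

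- Arm 0 has two tiers: the clauses, then the players $b_x$.
- Arm $x\ge1$ has three tiers: $\{b_x\}$, then the clauses containing the literal $x$, then those containing $\neg x$.

The *home* of a clause is arm 0, and the home of $b_x$ is arm $x$.

Set $L=16N(4N^3)^d$. Choose powers of two $\gamma\in(\frac1{16N},\frac1{8N}]$ and $\varepsilon\in(\frac1{32NL},\frac1{16NL}]$, and set $T=16(N^3/\varepsilon)^d/\gamma$. Then $T\ge2L$, and $T$ is polynomial in $N$. We may assume $\log T\le N$, since bounded instances can be solved directly.

Rewards are Bernoulli. Each player has mean $\frac12$ at home, and $b_x$ has mean $\frac12+\gamma$ at arm 0. At the arms of its variables, a clause has means $\frac12+\gamma$, $\frac12+\gamma+\varepsilon$ and $\frac12+\gamma+2\varepsilon$, in some order. Every remaining pair $(i,j)$ has mean $j\gamma\le1/8$. For any orders, $\Delta_5\ge\varepsilon$ and all means are at most $\frac12+\frac1{4N}$.

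**The reduction.** Fix arbitrary orders and simulate the algorithm for $T$ rounds. This takes polynomial time, because the means are dyadic with $O(\log N)$ bits. Let $Z$ count the rounds in which some clause is accepted by a variable arm. Answer "satisfiable" if $Z\ge L$.

**Unsatisfiable formulas.** Consider a feasible matching in which everybody is matched. If no clause were at arm 0, each variable arm would hold clauses of at most one sign, which would give a satisfying assignment. So some clause is at arm 0. Then every $b_x$ is at home, and hence so is every clause.

Each player is in the first tier of its home, so stable matchings match everybody. The home matching is therefore the unique stable matching, and $\Delta_1=\Delta_2\ge1/4$. Its total mean reward is $N/2$. Every other feasible matching leaves somebody out, and so has total at most
$$(N-1)\Big(\frac12+\frac1{4N}\Big)\le\frac N2-\frac14.$$
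Under either guarantee, $\mathbb E Z/4\le\sum_i\underline R_i\le N(4N^3)^d=L/16$. Thus $\mathbb P(Z\ge L)\le1/4$.

**Satisfiable formulas.** Fix a satisfying assignment. Consider first the orders in which each clause ranks highest the variable of one of its true literals. Giving everyone a favorite arm is then feasible, so that matching is $\overline m$. Either guarantee, applied to a clause, yields
$$\gamma\,\mathbb E[T-Z]\le(N^3/\varepsilon)^d=\gamma T/16.$$
By Markov's inequality, $Z\ge T/2\ge L$ with probability at least $7/8$.

The simulated market differs from this one only in the clauses' means at variable arms, each by at most $2\varepsilon$. Couple the two runs with the same seed, generating rewards from common uniform variables. While they agree, a round counted by $Z$ separates them with probability at most $2N\varepsilon$, and no other round can separate them. The simulated run therefore has
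$$\mathbb P(Z\ge L)\ge7/8-2NL\varepsilon\ge3/4.$$
This places 3SAT in BPP. ∎

## Appendix D: Proof of Theorem 4

The initial stage lasts $O(NK\log T/\Delta_2^2)$ rounds, by Appendix A. Every later iteration deletes a pair from $E=\{(i,j):i\in P_j\}$. So there are at most $NK$ iterations, and at most $N^2K$ rounds are spent finding successors.

When nobody is open, $E$ consists of the pairs of $m$. Lemma 5 then gives $m=\mathrm{DA}(\mu,E)\ge\overline m$, so the remaining rounds cost at most 0. Each alternation lasts $O(\log T/\Delta_5^2)$ rounds by Lemma 6. Since $\Delta_2\ge\Delta_5$, the bound on $\overline R_i$ follows.

For $\underline R_i$, Lemma 5 shows that playing $m$ costs at most 0. Playing $m^+$ has positive cost only if
$$\mu_{i,m^+(i)}<\mu_{i,\underline m(i)}\le\mu_{i,m(i)}.$$
In that case $m(i)$ beats $m^+(i)$ by at least $\Delta_2$, so the alternation ends within $O(\log T/\Delta_2^2)$ rounds. ∎

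**Lemma 5.** *Throughout Algorithm 2, $\mathrm{Ch}_j(P_j)=m^{-1}(j)$ for all $j$, $m\ge\underline m$, and $\mathrm{DA}(\mu,E)\ge\overline m$. Every $m^+$ is feasible.*

*Proof.* Initially $m$ is stable and $E$ contains the pairs of $\overline m$, by Lemma 1. The invariants then hold by Lemmas 1 and 8.

Assume they hold before an iteration, and let $m'=\mathrm{DA}(\mu,E)$. By (C), $m$ is stable in the restricted market, so $m'\ge m$. The matching $m$ only improves, which preserves the second invariant. Deleting rejected players from $P_j$ preserves the first, by (C). For the third, Lemma 8 shows that it suffices to check that $m'$ uses no deleted pair.

*Step 2.* Size monotonicity gives $|m'^{-1}(j)|\le|\mathrm{Ch}_j(P_j)|=|m^{-1}(j)|$ for every $j$. Everyone matched in $m$ is matched in $m'$. So all these inequalities are equalities, and the same players are matched. If $m(i)=j\ne m'(i)$, then
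$$|\mathrm{Ch}_j(P_j\setminus\{i\})|\ge|m'^{-1}(j)|=|m^{-1}(j)|,$$
so $i$ has a successor. A player without a successor therefore has $m'(i)=m(i)$, and its deleted pairs are unused.

*Step 3.* Let $X_j$ be the cycle's members at arm $j$, and let $Y_j$ be their successors. Then $|Y_j|=|X_j|$. By (S),
$$\mathrm{Ch}_j(P_j\setminus X_j)\supseteq(m^{-1}(j)\setminus X_j)\cup Y_j=(m^+)^{-1}(j).$$
Size monotonicity forces equality. Thus $m^+$ is feasible, and the first invariant survives case (i).

In case (i), no member of $X_j$ prefers $j$ to its new arm. By (C), no other member of $P_j$ can block with $j$. So $m^+$ is stable in the market restricted to $E$. Hence $m'\ge m^+$, and $m'$ uses no deleted pair. In case (ii), the deleted arm is worse for $i$ than $m(i)$, so $m'$ does not use it. ∎

## Appendix E: Proof of Theorem 5

Fix any stable matching $m$, and let $\Delta=\Delta(m)$. A matrix that is plausible now was plausible at every earlier deletion. By Lemma 8, every plausible $\nu$ therefore has the following property: under the preferences $\nu$, all players weakly prefer $\mathrm{DA}(\nu,E)$ to every stable matching of the unrestricted market.

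Consider a round in which every pair of $E$ has more than $96\log T/\Delta^2$ samples, and let $\mathrm{DA}(\nu,E)$ be the matching played. Define $\nu'$ to equal $\nu$ on $E$ and $\mu$ elsewhere. Then $\nu'$ is plausible, $\mathrm{DA}(\nu',E)=\mathrm{DA}(\nu,E)$, and $\|\nu'-\mu\|_\infty<\Delta/2$. Consequently,
$$\mu_{i,j}<\mu_{i,m(i)}\quad\Longrightarrow\quad\nu'_{i,j}<\nu'_{i,m(i)}.\tag{1}$$

We now use the valid-ranking argument of Liu, Mania, and Jordan (2020). By (1), a pair blocking $m$ under $\nu'$ would block it under $\mu$, so $m$ is stable under $\nu'$. Every player thus weakly prefers the played matching to $m$ under $\nu'$, and by (1) also under $\mu$. The round has no positive regret against $m$.

Every other round samples a pair that has at most $96\log T/\Delta^2$ samples. There are at most $NK(96\log T/\Delta^2+1)$ such rounds. Add the initial $K2^N$ rounds, and take $m=\overline m$ and $m=\underline m$. ∎

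## Appendix F: Technical Lemmas

**Lemma 6.** *With probability at least $1-2NK/T^2$, every confidence interval contains its mean at all times. On this event, $j\rhd_i j'$ implies $\mu_{i,j}>\mu_{i,j'}$. Moreover, $j\rhd_i j'$ holds whenever $\mu_{i,j}-\mu_{i,j'}\ge\Delta$ and both pairs have more than $96\log T/\Delta^2$ samples.*

*Proof.* For a fixed pair and sample count, the subgaussian tail bound gives failure probability at most $2T^{-3}$. Take a union bound. The stated sample count makes both radii smaller than $\Delta/4$. ∎

**Lemma 7.** *If $m$ is stable, then $\mathrm{Ch}_j(D_j(m))=m^{-1}(j)$. Conversely, if each $j$ has a set $P_j\supseteq D_j(m)$ with $\mathrm{Ch}_j(P_j)=m^{-1}(j)$, then $m$ is stable.*

*Proof.* By (S), a player in $\mathrm{Ch}_j(D_j(m))\setminus m^{-1}(j)$ would block with $j$. So $\mathrm{Ch}_j(D_j(m))\subseteq m^{-1}(j)\subseteq D_j(m)$, and (C) with feasibility gives equality. For the converse, (C) shows that $j$ chooses $m^{-1}(j)$ both from $m^{-1}(j)$ and from $m^{-1}(j)\cup\{i\}$, for every $i\in D_j(m)$. ∎

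**Lemma 8.** *If $E'\subseteq E$ contains all pairs of $\mathrm{DA}(\nu,E)$, then every player weakly prefers $\mathrm{DA}(\nu,E')$ to $\mathrm{DA}(\nu,E)$ under $\nu$.*

*Proof.* The matching $\mathrm{DA}(\nu,E)$ remains stable when the market is restricted to $E'$, and $\mathrm{DA}(\nu,E')$ is player-optimal there. ∎
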